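# NEARLY LINEAR TIME SIMULATION OF DIFFUSING POINT VORTICES AND COULOMB PARTICLES BY MULTISCALE RANDOM BATCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a multiscale random batch method for $n$ Brownian particles in the plane whose mean-field interaction has a singularity of order $1/|x|$. For the viscous point vortex system and the repulsive Coulomb gas, it samples the joint law of all particles to within $n^{-1/2+\varepsilon}$ in total variation, using $n\,\mathrm{polylog}(n)$ operations. The comparison is with the continuous time dynamics and the unregularized force. The result holds at every Reynolds number, for circulations of either sign, and from every configuration of distinct points. The cost and the error depend only logarithmically on the time horizon and on the smallest initial distance. Earlier indistinguishability guarantees for random batches concerned a time discretized system and deteriorated with the size of the force. Our method treats interactions at distance $\rho$ with batches of size about $\rho^{-2}$, and absorbs the batch forces into the Gaussian increments along a random schedule drawn backwards in time.

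## 1. Introduction

Many particle models of physical interest have a singular force. Point vortices driven by Brownian motion underlie Chorin's method for the planar Navier–Stokes equation [10]. The planar Coulomb gas models charged particles, and its attractive counterpart models chemotaxis. In each case the force blows up like $1/|x|$. This singularity is critical: it does not weaken relative to the diffusion at small scales.

We ask how much computation is needed to produce $n$ particles that no statistical test can tell apart from the true system. The fast multipole method [14] evaluates all forces at one instant in nearly linear time, but this leaves open the number of time steps. Heuristically, a test that sees $n$ particles detects a bias of $n^{-1/2}$ per particle, so a scheme of fixed order needs polynomially many steps even for smooth forces. Close encounters add a further difficulty. We show that, nevertheless, polylogarithmic work per particle is enough.

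### 1.1. Random Batch Methods

Jin, Li and Liu [16] proposed letting each particle interact with a small random set of others. Nagaraj [21] observed that the resulting noise can be hidden in the diffusion. For an Euler system with step $\alpha$, forces bounded by $M$ and a fixed horizon, his covariance corrected method is close in KL divergence to the full system once the batch size is much larger than $(\alpha n)^{1/3}$; see also [11]. He handles singularities by locating the forces above $M$ with a grid and summing them exactly. The error bound grows polynomially in $M$, and the reference process remains the Euler system.

In continuous time, [15] bounds the relative entropy *per particle* with respect to the mean-field law, and [27] treats the Biot–Savart kernel in this sense. Such bounds do not make the total variation distance between the joint laws small. Other work on singular forces includes the random vortex method with a smoothed kernel [20], the random batch Ewald method [17], mollified Coulomb forces [28] and tamed Euler schemes [18]. There are also general exact or high-accuracy samplers for diffusions [7, 8, 9]. To our knowledge, none of these results gives vanishing total variation error for a singular $n$-particle diffusion at nearly linear cost.

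### 1.2. Multiscale Random Batch Method

Our method, MsRBM, rests on three observations.

First, the batch size should depend on the range of the force. Suppose the particle density is bounded. In a random batch of $B\approx\rho^{-2}$ particles, each member has few neighbors within distance $\rho$, and a grid finds all of them in time nearly linear in $B$. They give an unbiased estimate of the force at range $\rho$, of size about $1/(B\rho)$ per particle. The estimate for the *whole batch* therefore has Euclidean norm about $1$, whatever the value of $\rho$.

Second, a force vector of this size can be absorbed into the Gaussian increments with no time discretization error. We use the integration by parts behind parametrix Monte Carlo [6] and its non-exponential waiting times [2]. Those methods produce signed weights. We choose the waiting times so that the weights are probability densities up to a negligible error. We borrow from [21] both the grid and the principle of hiding batch noise in the diffusion.

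Third, interactions below the typical spacing between particles can be deleted. They change the joint law at the observation times by only $n^{-1/2+\varepsilon}$.

**Remark 1.1.** The results are asymptotic, and we have not optimized the constants or the powers of $\log n$. The error cannot be reduced below $n^{-1/2+\varepsilon}$ by our argument. The three-dimensional Coulomb force is not covered, because its batch force at range $\rho$ has norm about $\rho^{-1/2}$.

### 1.3. Organization

Section 2 describes the model and Section 3 derives MsRBM. Section 4 states the results, and Section 5 proves the main theorem from three estimates. Two of them, on the particle density and on the error of the batches, are proved in Section 6. The third, on deleting the singularity, is proved in Section 7.

## 2. Notation and Problem Setup

Let $X_0^1,\dots,X_0^n\in\mathbb R^2$ be given points with minimal distance $\delta>0$, and let $W^1,\dots,W^n$ be independent planar Brownian motions. We study

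$$dX^i_t=\frac1n\sum_{j\ne i}K^{ij}(X^i_t-X^j_t)\,dt+\sigma\,dW^i_t. \tag{2.1}$$

Each $K^{ij}:\mathbb R^2\setminus\{0\}\to\mathbb R^2$ is odd and $C^1$, and for some $\Gamma>0$,

$$|z|\,|K^{ij}(z)|+|z|^2\,\|\nabla K^{ij}(z)\|\le\Gamma\sigma^2. \tag{2.2}$$

The main examples are

$$K^{ij}(z)=\frac{q_{ij}\,z+\gamma_{ij}\,z^\perp}{|z|^2}. \tag{2.3}$$

Point vortices have $q_{ij}=0$ and $\gamma_{ij}=\gamma_j$, and $\Gamma$ is then a Reynolds number. The Coulomb gas has $\gamma_{ij}=0$ and $q_{ij}=q>0$. The Keller–Segel system has $q<0$.

We want to sample $(X_{t_1},\dots,X_{t_p})$ for given times $0<t_1<\dots<t_p=T$. After replacing $t$ by $\sigma^2t$, we assume $\sigma=1$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $\chi_a(z)=\chi(|z|/a)$. The *system cut off at $a$* is (2.1) with kernels $(1-\chi_a)K^{ij}$. A *solution law* is any weak limit, along a sequence $a\to0$, of the law of $(X_{t_1},\dots,X_{t_p})$ for these systems. Point vortices [23] and repulsive Coulomb particles [19] almost surely never collide. For them the only solution law is that of the strong solution of (2.1).

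**Notation.** Put
$$L=\log n,\qquad \ell=L/\sqrt n,\qquad \langle z\rangle=\max(|z|,\ell),\qquad X^{ij}=X^i-X^j.$$
For $x\in(\mathbb R^2)^n$, $|x|$ is the Euclidean norm, $|x|_\infty=\max_i|x^i|$, and $\mu^x$ is the empirical probability measure. Let $g_\theta$ be the density of $\mathcal N(0,\theta I_2)$. We measure the particle density by
$$Q(x)=\|\mu^x*g_{\ell^2}\|_\infty .$$

Fix $\varepsilon\in(0,1/2)$. The symbol $C_0$ denotes universal constants and $C$ denotes constants depending on $\Gamma$ and $\varepsilon$. With a sufficiently small universal $c_0>0$, set
$$D_0=\frac{c_0\,\varepsilon}{\Gamma+\Gamma^2},\qquad m=c_0D_0 .$$
Throughout, $n\ge n_0(\Gamma,\varepsilon)$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, with constants depending only on $A,\Gamma,\varepsilon$. An event has *overwhelming probability* if its complement has negligible probability.

Arithmetic operations, comparisons, rounding, elementary functions, uniform and Gaussian draws, and evaluations of $\chi$ or of one $K^{ij}$ have unit cost.

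## 3. Multiscale Random Batch Method (MsRBM)

Given $c\in(0,1]$, let $s_0=0$ and $s_\nu=\delta^2(1+c)^{\nu-1}$ for $\nu\geq1$. The points $s_\nu<T$ and $t_1,\dots,t_p$ divide $[0,T]$ into $N$ *windows*, where

$$N\le p+1+\frac2c\log_+\frac T{\delta^2}. \tag{3.1}$$

MsRBM treats the windows in order. In a window of length $\tau$ we divide time by $\tau$ and space by $\sqrt\tau$. This preserves (2.2), so it suffices to describe the method on $[0,1]$.

### 3.1. Accounting for Singularities

Let $\bar K^{ij}=(1-\chi_\ell)K^{ij}$ and

$$b^i(x)=\frac1n\sum_{j\ne i}\bar K^{ij}(x^i-x^j),\qquad d\bar X_t=b(\bar X_t)\,dt+dW_t. \tag{3.2}$$

We split $\bar K^{ij}$ into levels $k=0,\dots,\lfloor\log_2(1/\ell)\rfloor$, of which there are at most $L$. Let $K_0^{ij}$ be the restriction of $\bar K^{ij}$ to $\{|z|>1/2\}$. For $k\ge1$, let $K^{ij}_k$ be its restriction to $\{2^{-k-1}<|z|\le2^{-k}\}$.

Level $k$ uses batches of size $B_k=2\cdot4^k\le n$. The force of a batch $S\subseteq[n]$ of this size is
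$$A^i_{k,S}(x)=\mathbf 1_{\{i\in S\}}\,\frac{n-1}{n(B_k-1)}\sum_{j\in S\setminus\{i\}}K_k^{ij}(x^i-x^j).$$
Writing $\mathbb E_S$ for the average over all such batches, we have

$$b(x)=\sum_k\frac n{B_k}\,\mathbb E_S\,A_{k,S}(x). \tag{3.3}$$

We call $(k,S)$ *crowded* at $x$ if some cell of the square grid of side $2^{-k}$ contains more than $L$ of the points $(x^i)_{i\in S}$.

### 3.2. Absorbing the Force into the Diffusion

Suppose that particle $i$ will next be inspected after time $\theta_i$. Write $\sqrt\theta Z=(\sqrt{\theta_i}Z^i)_i$, with $Z$ standard Gaussian. If $F(x)=\mathbb E\,G(x+\sqrt\theta Z)$ with $G$ bounded, then Gaussian integration by parts gives, for any vector $A$ and any $h>0$,

$$A\cdot\nabla F(x)=h\,\mathbb E\big[G(x+\sqrt\theta Z)\,w\cdot Z\big],\qquad w^i=\frac{A^i}{h\sqrt{\theta_i}}. \tag{3.4}$$

So the drift $A$ acts like multiplying the density of $Z$ by $1+w\cdot Z$ at rate $h$.

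We use $1+\operatorname{clip}(w\cdot Z)$ instead, where clip is the projection onto $[-1,1]$. This gives a probability density, which is sampled by a sign flip as for skew-normal laws [5]. Draw $Z$, keep it with probability $\frac12(1+\operatorname{clip}(w\cdot Z))$, and otherwise replace it by $-Z$. We call the result a *$w$-tilted Gaussian*.

Clipping is harmless when $|w|$ is small, so $h$ must grow when some $\theta_i$ is small. We take

$$\lambda_k(u)=L^7+\min\Big\{\frac1{L^3u},\ L^2\sqrt{\frac{B_k}u}\Big\},\qquad h_k(S,\theta)=\frac1{B_k}\sum_{i\in S}\lambda_k(\theta_i). \tag{3.5}$$

The numbers $\theta_i$ refer to the future. We therefore draw the schedule backwards in time, before moving any particle.

### 3.3. Putting It All Together

An *event* is a triple $(t,k,S)$. Let $t+\theta_i(t)$ be the time of the first event strictly after $t$ whose batch contains $i$, or $1$ if there is none.

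**Backward pass.** Let $t$ decrease from $1$ to $0$. Each particle $i$ starts an event of level $k$ at rate $\lambda_k(\theta_i(t))/B_k$. Its batch consists of $i$ and $B_k-1$ other particles chosen uniformly. Thus $(k,S)$ occurs at rate

$$\frac n{B_k}\binom n{B_k}^{-1}h_k(S,\theta(t)). \tag{3.6}$$

**Forward pass.** Starting from $x$, set $y=x+\sqrt{\theta(0)}Z$. The variable $y^i$ always holds the position of particle $i$ at its next event. Process the events $(t,k,S)$ in increasing order of time:

1. If $(k,S)$ is crowded at $y$, set $w=0$. Otherwise set $w^i=A^i_{k,S}(y)\big/\big(h_k(S,\theta(t))\sqrt{\theta_i(t)}\big)$ for $i\in S$.
2. Draw a fresh $w$-tilted Gaussian $(\tilde Z^i)_{i\in S}$, and add $\sqrt{\theta_i(t)}\,\tilde Z^i$ to $y^i$ for each $i\in S$.

The output $\hat X_1$ is the final value of $y$.

### 3.4. Data Structures and Cost

The backward pass keeps the next ringing time of each particle in a heap. When a particle joins a batch, its clocks are redrawn. The two summands of $\lambda_k$ have explicitly invertible integrals, so this costs $O(L)$ per member.

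In the forward pass, level $0$ involves a single pair. At a level $k\ge1$ we sort the batch by grid cell, as in [21, Section 3.5]. If the batch is not crowded, each member interacts with at most $9L$ others, all in adjacent cells or its own. Hence an event costs $O(B_kL)$ in total.

The next lemma is proved in Section 6.1.

**Lemma 3.1.**

1. For all $k,S,\theta$, we have $h_k(S,\theta)\ge L^2\big(B_k^{-1}\sum_{i\in S}\theta_i^{-1}\big)^{1/2}$.
2. Let $V$ be $n$ plus the sum of the batch sizes of all events. Then $\mathbb EV\le4nL^8$.

## 4. Assumptions and Results

Attracting particles can collapse. Our one assumption is that a fixed fraction of the particles does not gather in a disc much smaller than the diffusion length.

**Assumption 1** (with parameters $c,\beta$). For all sufficiently small $a$, the following holds with probability at least $1-\beta$ for the system cut off at $a$. At each time $s_\nu\le T$ with $\nu\ge1$, every disc of radius $\sqrt{cs_\nu}$ contains at most $mn$ particles.

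In the main examples the assumption holds from every initial configuration. The proof is in Section 6.1.

**Proposition 4.1.**

1. For the kernels (2.3) with all $q_{ij}\ge0$, Assumption 1 holds with some $c=c(\Gamma,\varepsilon)>0$ and $\beta=Ne^{-n}$.
2. For any odd kernels satisfying (2.2) with $\Gamma+\Gamma^2\le c_0^2\varepsilon$, it holds with $c=1$ and $\beta=0$.

Our main result follows.

**Theorem 4.2.** The expected cost of MsRBM is at most $C_0Nn\log^9n$. Under Assumption 1, for every solution law of (2.1),
$$\mathrm{TV}\Big((\hat X_{t_1},\dots,\hat X_{t_p}),\,(X_{t_1},\dots,X_{t_p})\Big)\le\beta+2N\,n^{-1/2+\varepsilon}.$$

Combining the two statements with (3.1), and restoring $\sigma$, gives an unconditional result.

**Corollary 4.3.** Consider $n$ viscous point vortices or $n$ repulsive Coulomb particles, with any $\Gamma$ and any distinct initial positions. Put $N'=p+\log(2+\sigma^2T/\delta^2)$. The joint law of all particles at the times $t_1,\dots,t_p$ can be sampled with total variation error at most $CN'n^{-1/2+\varepsilon}$, at expected cost at most $CN'n\log^9n$.

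**Remark 4.4.** Writing the output takes $pn$ operations, so the cost is optimal up to logarithmic factors. By Proposition 4.1(2), the same conclusion holds for every solution law of a weakly coupled Keller–Segel system or two-component plasma. For strong attraction, Theorem 4.2 applies for as long as Assumption 1 holds.

The proof has three ingredients.

*Propagation of a density bound.* If $Q$ is small at the start of a window, it stays small for the process $\bar X$ of (3.2). At the end of the window it is controlled by the initial mass of unit discs (Lemma 6.2). This turns the macroscopic Assumption 1 into a bound at the scale of the particle spacing.

*Accuracy of the batches.* The tilts cancel the drift of $\bar X$ exactly, apart from clipping and crowding. Under the density bound both have a negligible effect (Lemma 6.3).

*Deleting the singularity.* The omitted force can be very large, but it is odd and averages out along Brownian paths. In time $\tau$ it moves each particle by about $\sqrt\tau/n$. The remaining diffusion hides such a displacement (Theorem 7.1).

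## 5. Proof of Theorem 4.2

The cost bound follows from Lemma 3.1 and Section 3.4.

Total variation is lower semicontinuous under weak convergence. It therefore suffices to prove the error bound for the system $X$ cut off at an arbitrarily small $a$. Its drift is bounded, so its particles almost surely remain distinct.

For $\tau>0$ define
$$Q_\tau(x)=Q(x/\sqrt\tau)=\tau\|\mu^x*g_{\tau\ell^2}\|_\infty .$$
In the plane, $\theta g_\theta(z)$ is nondecreasing in $\theta$, so $Q_\tau$ is nondecreasing in $\tau$. By the semigroup property, $Q_\tau/\tau$ is nonincreasing.

Let $\tau_\nu=s_{\nu+1}-s_\nu$ and $D=D_0/3$. We claim that, outside an event of probability $\beta+N/n$,

$$Q_{\tau_\nu}(X_{s_\nu})\le D\quad\text{and}\quad\sup_{t\in[s_\nu,s_{\nu+1}]}Q_{\tau_\nu}(X_t)\le D_0\qquad\text{whenever }s_\nu<T. \tag{5.1}$$

The initial points are $\delta$-separated and $\tau_0=\delta^2$. Hence $Q_{\tau_0}(X_0)\le C_0/(n\ell^2)\le D$.

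Suppose the first inequality in (5.1) holds at $s_\nu$, and put $x=X_{s_\nu}/\sqrt{\tau_\nu}$. By Theorem 7.1(2), with conditional probability at least $1-1/n$, the second inequality holds and
$$Q_{\tau_\nu}(X_{s_{\nu+1}})\le\|\mu^x*g_1\|_\infty+D/4 .$$
For $\nu=0$ we have $\|\mu^x*g_1\|_\infty\le C_0/n$. For $\nu\ge1$ we have $\tau_\nu=cs_\nu$, so $\|\mu^x*g_1\|_\infty\le C_0m$ on the event in Assumption 1. Both bounds are at most $D/4$. Since $\tau_{\nu+1}\le2\tau_\nu$, the two monotonicity properties give $Q_{\tau_{\nu+1}}(X_{s_{\nu+1}})\le D$. This proves the claim by induction.

Every window lies in some $[s_\nu,s_{\nu+1}]$. On the event (5.1), a window of length $\tau$ therefore starts from a configuration with $Q_\tau\le D_0$. From such a configuration, Lemma 6.3 and Theorem 7.1(1), applied with $D=D_0$, show that the transition laws of $X$ and $\hat X$ differ by at most $n^{-1/2+\varepsilon}$ in total variation.

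Couple the two transitions maximally in each window, for as long as the chains agree. They then disagree with probability at most $\beta+N/n+Nn^{-1/2+\varepsilon}$. $\square$

## 6. Technical Lemmas

In Lemmas 6.1–6.3 we work in a rescaled window $[0,1]$. Put
$$\mathcal G=\{x:Q(x)\le3D_0\},\qquad\kappa=\varepsilon L/4 .$$

**Lemma 6.1.**

1. For $x\in\mathcal G$, $y\in\mathbb R^2$ and $\rho\ge\ell$,
$$\mu^x(B(y,\rho))\le C_0D_0\rho^2,\qquad\frac1n\sum_j\langle y-x^j\rangle^{-2}\le C_0D_0L .$$
2. On $\mathcal G$ we have $|b|_\infty\le C_0\sqrt{c_0}\le1$, and $b$ is $\kappa$-Lipschitz both for $|\cdot|$ and for $|\cdot|_\infty$.
3. If $|x-x'|_\infty\le\ell$, then $Q(x')\le(1+C_0|x-x'|_\infty/\ell)\,Q(x)$.

*Proof.* We have $\|\mu^x*g_{\rho^2}\|_\infty\le Q(x)$, and $g_{\rho^2}\ge1/(C_0\rho^2)$ on $B(0,\rho)$. This gives the first bound. Now sum over dyadic annuli up to radius $D_0^{-1/2}$, and use that the total mass is $1$ beyond that radius. This gives the second bound, and also $\frac1n\sum_j\langle y-x^j\rangle^{-1}\le C_0\sqrt{D_0}$. Hence $|b|_\infty\le C_0\Gamma\sqrt{D_0}\le C_0\sqrt{c_0}$.

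Any $z,z'$ are joined by a path of length at most $C_0|z-z'|$ whose distance from the origin is at least $\min(|z|,|z'|)$. Therefore
$$|\bar K^{ij}(z)-\bar K^{ij}(z')|\le C_0\Gamma|z-z'|\big(\langle z\rangle^{-2}+\langle z'\rangle^{-2}\big).$$
For $x,x'\in\mathcal G$ it follows that
$$|b^i(x)-b^i(x')|\le\sum_jM_{ij}\big(|x^i-x'^i|+|x^j-x'^j|\big),$$
where $M$ is symmetric and nonnegative, with row sums at most $C_0\Gamma D_0L\le\kappa/2$. This gives the Lipschitz bound for $|\cdot|_\infty$, and Schur's test gives it for $|\cdot|$.

The last item follows from $|\nabla g_{\ell^2}(z')|\le C_0\ell^{-1}g_{4\ell^2}(z)$ for $|z-z'|\le\ell$. $\square$

The next proof uses the mild equation for the mollified empirical measure, in the manner of [13].

**Lemma 6.2.** Let $D\in[D_0/3,D_0]$ and $\bar X_0=x$ with $Q(x)\le D$. With overwhelming probability,
$$\sup_{t\le1}Q(\bar X_t)<2D\qquad\text{and}\qquad Q(\bar X_1)\le\|\mu^x*g_1\|_\infty+D/8 .$$

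*Proof.* Let $\bar\zeta$ be the first time that $Q(\bar X_t)=2D$, and let $\omega_t=\mu^{\bar X_t}*g_{\ell^2}$. Fix $(t,y)$ and write $\theta(s)=t-s+\ell^2$. On $\{t\le\bar\zeta\}$, Itô's formula gives
$$\omega_t(y)=\mu^x*g_{t+\ell^2}(y)+\frac1n\sum_i\int_0^{t\wedge\bar\zeta}\nabla g_{\theta(s)}(\bar X^i_s-y)\cdot\big(b^i(\bar X_s)\,ds+dW^i_s\big).$$
Since $|\nabla g_\theta|\le C_0\theta^{-1/2}g_{2\theta}$, the drift term is at most $C_0\sqrt{c_0}\,D\le D/20$.

Since $|\nabla g_\theta|^2\le C_0\theta^{-2}g_\theta$, the martingale has quadratic variation at most $C_0D/(n\ell^2)=C_0D/L^2$. It therefore exceeds $D/20$ with probability at most $e^{-L^2/C}$.

Take a union bound over $t\in n^{-10}\mathbb Z\cap[0,1]$ and over those $y\in n^{-10}\mathbb Z^2$ within distance $3n$ of an initial point. With overwhelming probability, every particle moves at most $n$ in total, and at most $n^{-4}$ in any time interval of length $n^{-10}$. The function $g_{\ell^2}$ is $C_0\ell^{-3}$-Lipschitz and is negligible at distance $n$. Thus, for all $t\le\bar\zeta\wedge1$,
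$$Q(\bar X_t)\le\|\mu^x*g_{t'+\ell^2}\|_\infty+D/8,$$
where $t'$ is the last grid time not exceeding $t$. The right side is at most $9D/8$, so $\bar\zeta>1$. Taking $t=t'=1$ finishes the proof. $\square$

**Lemma 6.3.** If $\hat X$ and $\bar X$ start from $x$ with $Q(x)\le D_0$, then $\mathrm{TV}(\hat X_1,\bar X_1)$ is negligible.

*Proof.* Fix a measurable $f$ with $|f|\le1$, and take $\bar X$ independent of the schedule. Given the schedule, let $F_t(z)$ be the expectation of $f$ at the output of a forward pass that starts from $z$ at time $t$ and uses the events in $(t,1]$. Then
$$F_t(z)=\mathbb E_Z\,G_t\big(z+\sqrt{\theta(t)}Z\big).$$
Here $G_t(y)$ is the same expectation, given that each particle $i$ is at $y^i$ at time $t+\theta_i(t)$. In particular $|G_t|\le1$, and $G_t$ depends only on the events after $t$.

For a possible event $(t,k,S)$ and a configuration $z$, let $w$ be the vector in (3.4) with $A=A_{k,S}(z)$, $\theta=\theta(t)$ and $h=h_k(S,\theta(t))$. Let $\hat w=0$ if $(k,S)$ is crowded at $z$, and $\hat w=w$ otherwise.

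Between events, $F_t$ solves $\partial_tF+\frac12\Delta F=0$. At an event it has the jump

$$F_{t-}(z)-F_t(z)=\mathbb E_Z\big[G_t(z+\sqrt{\theta(t)}Z)\operatorname{clip}(\hat w\cdot Z)\big], \tag{6.1}$$

where $F_{t-}$ refers to the forward pass that includes the event at $t$.

Apply Itô's formula between events. As $s$ increases to an event time $t$, the expectation of $F_s(\bar X_s)$ tends to that of $F_{t-}(\bar X_t)$. Indeed, deleting the bounded drift on $[s,t]$ changes the law of $\bar X_t$ by $o(1)$ in total variation. The same applies at time $1$. Hence
$$\mathbb Ef(\bar X_1)-\mathbb Ef(\hat X_1)=\mathbb E\int_0^1(b\cdot\nabla F_t)(\bar X_t)\,dt-\mathbb E\sum_{\text{events}}(F_{t-}-F_t)(\bar X_t).$$
Both terms are integrable. This is because the events divide the time lines of the particles into $V$ intervals in total, so that

$$\mathbb E\int_0^1\sum_i\theta_i(t)^{-1/2}\,dt\le2\,\mathbb EV\le8nL^8. \tag{6.2}$$

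In reversed time, $G_t$ and $\theta(t)$ are predictable. We may therefore replace the sum over events by its compensator, using (3.6) and (6.1). We rewrite the first term using (3.3) and (3.4). This gives

$$|\mathbb Ef(\bar X_1)-\mathbb Ef(\hat X_1)|\le\mathbb E\int_0^1\sum_k\frac n{B_k}\,\mathbb E_S\Big[h\;\mathbb E_Z\big|w\cdot Z-\operatorname{clip}(\hat w\cdot Z)\big|\Big]dt, \tag{6.3}$$

with $w$ and $\hat w$ evaluated at $\bar X_t$. In this formula $S$ is uniform and independent of the positions and of the schedule.

The bracket in (6.3) is always at most
$$h|w|\le(\Gamma/\ell)\sum_i\theta_i(t)^{-1/2}.$$
If $(k,S)$ is not crowded, then
$$|A^i_{k,S}|\le\frac2{B_k}\cdot9L\cdot\Gamma2^{k+1}\le\frac{26\,\Gamma L}{\sqrt{B_k}} .$$
Lemma 3.1(1) then gives $|w|\le26\Gamma/L$. So the bracket is at most
$$h\,\mathbb E_Z(|w\cdot Z|-1)_+\le h|w|\,e^{-L^2/C}.$$

It remains to bound the probability of crowding. If $\bar X_t\in\mathcal G$, a cell of side $2^{-k}\ge\ell$ contains at most $Cn4^{-k}$ particles. The number of them in a uniform batch is hypergeometric with mean at most $C$. The batch is thus crowded with probability at most $n(C/L)^L$, which is negligible. By Lemma 6.2, $\mathbb P(\bar X_t\notin\mathcal G)$ is negligible too.

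These events are independent of the schedule, so (6.2) shows that (6.3) is negligible. $\square$

The last lemma is a standard reverse transport inequality [3, 1]. It plays the part that Lemma 6.2 of [21] plays in that paper.

**Lemma 6.4.** Let $P_t$ be the semigroup of $dY=\tilde b(Y)\,dt+dW$, where $\tilde b$ is $\kappa$-Lipschitz. If $|f|\le1$ and $0<t\le1$, then $P_tf$ is $(t^{-1/2}+\kappa)$-Lipschitz.

*Proof.* Let $Y_0=x$. The process $Y_s+(1-s/t)(x'-x)$ starts at $x'$ and ends at $Y_t$. Its drift differs from $\tilde b$ by at most $(1/t+\kappa)|x-x'|$. Apply Girsanov's theorem and Pinsker's inequality. $\square$

### 6.1. Deferred Proofs

*Proof of Lemma 3.1.* 1. Write $B=B_k$. Split $S$ into $S_1$ and $S_2$ according to whether the first or the second term attains the minimum in (3.5). Since $L^2\sqrt y\le L^7+y/L^3$,
$$L^2\Big(\frac1B\sum_{i\in S}\frac1{\theta_i}\Big)^{1/2}\le L^7+\frac1B\sum_{i\in S_1}\frac1{L^3\theta_i}+\sum_{i\in S_2}\frac{L^2}{\sqrt{B\theta_i}}=h_k(S,\theta).$$

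2. The two terms of the minimum agree at $u=L^{-10}/B_k$. The integral of the minimum over $[0,1]$ is therefore
$$L^{-3}\big(2+\log(L^{10}B_k)\big)\le2L^{-2}.$$
Stop the backward pass after at most $J$ events, and let $V_J$ be the corresponding count, which is bounded. The sum of the batch sizes has compensator $\int\sum_{i,k}\lambda_k(\theta_i(t))\,dt$. The constant parts of the $\lambda_k$ contribute at most $nL^8$. The other parts contribute at most $2/L\le1/2$ on each of at most $V_J$ intervals. Thus
$$\mathbb EV_J\le n+nL^8+\tfrac12\mathbb EV_J .$$
Letting $J\to\infty$ proves the bound, and shows that the pass terminates. $\square$

*Proof of Proposition 4.1.* In case 2 we have $m\ge1$, and there is nothing to prove.

For case 1 we need a heat kernel bound whose constant is only exponential in $n$. Gaussian bounds for vortex systems go back to Osada [24]. We give a direct argument, using Nash's method [22] in its Fourier splitting form [25] and the exponential weights of Davies [12].

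The drift $v$ of the cut-off system is smooth and bounded. Also $\operatorname{div}v\ge0$, since $q_{ij}\ge0$ and $\chi$ is nonincreasing. Let $\rho_t$ be the density of $X_t$ on $\mathbb R^{2n}$, and write $\|\cdot\|$ for the $L^2$ norm. Aronson's Gaussian upper bound [4] holds with constants depending on $a$ and $n$. We use it only to justify the computations below, and to see that $t^{2n}$ times each squared norm below tends to $0$ as $t\to0$.

The Fokker–Planck equation gives $\frac d{dt}\|\rho_t\|^2\le-\|\nabla\rho_t\|^2$. Split Plancherel's integral at $|\xi|^2=2n/t$ and use $|\hat\rho_t|\le1$. Since $(2\pi)^{-2n}(2\pi n/t)^n/n!\le t^{-n}$, we get
$$\frac d{dt}\|\rho_t\|^2\le-\frac{2n}t\big(\|\rho_t\|^2-t^{-n}\big).$$
Multiplying by $t^{2n}$ and integrating gives $\|\rho_t\|^2\le2t^{-n}$.

Now let $\Psi=t^{-1/2}\sum_i|x^i-X_0^i|$ and $u=e^\Psi\rho_t$. Using $\operatorname{div}v\ge0$ again,
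$$\frac d{dt}\|u\|^2\le-\|\nabla u\|^2+\frac nt\|u\|^2-\frac1t\int\Psi u^2+\frac2{\sqrt t}\sum_i\int|v^i|u^2 .$$
In the plane $\operatorname{div}(z/|z|)=1/|z|$, so
$$\int\frac{u^2}{|x^i-x^j|}\le2\|u\|\,\|\nabla_iu\|.$$
The term containing $v$ is therefore at most $\|\nabla u\|^2+4\Gamma^2(n/t)\|u\|^2$. With $\Lambda=3+4\Gamma^2$ we obtain
$$t\frac d{dt}\|u\|^2+2n\|u\|^2\le\int(\Lambda n-\Psi)u^2\le\Lambda n\,e^{2\Lambda n}\|\rho_t\|^2 .$$
Integrating as before gives $\|u\|^2\le2\Lambda e^{2\Lambda n}t^{-n}$.

Fix a set of $J=\lceil mn\rceil$ particles. Let $E$ be the set of configurations in which they lie in a common disc of radius $\sqrt{ct}$. Each of them is then within $2\sqrt{ct}$ of the first, so
$$\int_Ee^{-2\Psi}\le(\pi t/2)^n(8c)^{J-1}.$$
By Cauchy–Schwarz, $\mathbb P(X_t\in E)\le C^n(8c)^{(J-1)/2}$. Summing over at most $2^n$ sets gives at most $e^{-n}$ when $c=c(\Gamma,\varepsilon)$ is small. A union bound over the times $s_\nu$ finishes the proof. $\square$

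## 7. Deleting the Singularity

We continue in the window $[0,1]$. In this section $K^{ij}$ denotes the kernel cut off at some $a\le\ell/2$, and $X$ is the corresponding system. No constant depends on $a$.

**Theorem 7.1.** Let $D\in[D_0/3,D_0]$. Let $X$ and $\bar X$ start from a configuration $x$ of distinct points with $Q(x)\le D$. Then:

1. $\mathrm{TV}(X_1,\bar X_1)\le\frac12n^{-1/2+\varepsilon}$.
2. With probability at least $1-1/n$, we have $\sup_{t\le1}Q(X_t)\le3D$ and $Q(X_1)\le\|\mu^x*g_1\|_\infty+D/4$.

Let $\zeta$ be the minimum of $1$ and the first time that $Q(X_t)=3D$. Lemma 6.1 applies to $X_t$ for $t\le\zeta$. In Lemmas 7.2–7.4, every time integral is stopped at $\zeta$.

The drift of $X$ is $b+r$, where $r$ is built from the kernels $\chi_\ell K^{ij}$. With $\eta=n^{-8}$, we split these kernels as
$$\chi_\ell K^{ij}=H^{ij}+\chi_\eta K^{ij},\qquad H^{ij}=\chi_\ell(1-\chi_\eta)K^{ij}.$$
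Write $r=r_{\rm mid}+r_{\rm core}$ accordingly.

The three lemmas all use Zvonkin's device [26] of expressing a time integral through Itô's formula. Note that the Brownian part of $X^{ij}$ has generator $\Delta$. The first lemma disposes of $r_{\rm core}$.

**Lemma 7.2.** We have
$$\mathbb E\int_0^1(1-t)^{-1/2}\sum_{i\ne j}|X^{ij}_t|^{-3/2}\,dt\le Cn^2 .$$
Consequently $\mathbb E\int_0^1(1-t)^{-1/2}\sum_i|r^i_{\rm core}(X_t)|\,dt\le Cn^{-3}$.

*Proof.* Let $\psi(z)=(|z|^2+e^2)^{-1/4}$. Take $e>0$ so small that $|K^{ij}|\le2\Gamma\psi^2$, which is possible because the kernels are bounded. Define
$$\phi(t,z)=\int_t^1(1-s)^{-1/2}\,\big(g_{2(s-t)}*\psi^3\big)(z)\,ds .$$
Then $\phi\ge0$, $\phi(0,\cdot)\le C_0$, and $(\partial_t+\Delta)\phi=-(1-t)^{-1/2}\psi^3$.

We also have
$$|\nabla g_{2u}*\psi^3|(z)\le C_0\min\{u^{-5/4},\,e^{-5/2},\,|z|^{-5/2}\}.$$
The first two bounds come from differentiating the two factors in turn. For the third, split $\psi^3$ smoothly into a part supported in $B(0,|z|/2)$, of integral at most $C_0|z|^{1/2}$, and a part whose gradient is at most $C_0|z|^{-5/2}$. Integrating separately over the two halves of $[t,1]$ gives
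$$|\nabla\phi(t,z)|\le C_0(1-t)^{-1/2}\psi(z).$$

Write $\psi_{ij}=\psi(X^{ij}_t)$ and $J=\mathbb E\int(1-t)^{-1/2}\sum_{i\ne j}\psi_{ij}^3\,dt$, which is finite. Itô's formula for $\sum_{i\ne j}\phi(t,X^{ij}_t)$ gives
$$J\le C_0n^2+\frac{C_0\Gamma}n\,\mathbb E\int(1-t)^{-1/2}\sum_i\sum_{j,k\ne i}\psi_{ij}\psi_{ik}^2\,dt .$$
Now use
$$\psi_{ij}\psi_{ik}^2\le(\psi_{ij}^3+\psi_{ik}^3)\mathbf 1_{\{\psi_{ij},\psi_{ik}\ge1\}}+\psi_{ij}+\psi_{ik}^2 .$$
At most $C_0D_0n$ particles lie within distance $1$ of particle $i$. The first term thus contributes at most $C_0\Gamma D_0J\le J/4$. By Young's inequality, the others contribute at most $J/4+Cn^2$. Hence $J\le Cn^2$, and we let $e\to0$.

The second claim follows from $|\chi_\eta K^{ij}(z)|\le\Gamma\sqrt{2\eta}\,|z|^{-3/2}$. $\square$

Over short times no cancellation is needed. Both $|r^i|$ and $|r^i_{\rm mid}|$ are bounded by
$$U^i_t=\frac\Gamma n\sum_{j\ne i}\frac{\mathbf 1\{|X^{ij}_t|\le2\ell\}}{|X^{ij}_t|}.$$

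**Lemma 7.3.** Let $I\subseteq[0,1]$ be an interval of length $\tau\le\ell^2$. With overwhelming probability, $\int_IU^i_t\,dt\le CL^2\ell^2\sqrt\tau$ for all $i$, and no particle moves more than $3L\ell$ during $I\cap[0,\zeta]$.

*Proof.* We may assume that $I$ starts before $\zeta$. Stop also when the integral of some $U^j$ from the start of $I$ reaches $\sqrt\tau$. Until then, the drift of each particle has absolute integral at most $2\sqrt\tau$.

With overwhelming probability each $W^j$ oscillates by at most $L\sqrt\tau$ on $I$. Each particle then moves at most $3L\ell$. By Lemma 6.1 at the start of $I$, at most $CnL^2\ell^2$ particles ever come within $2\ell$ of particle $i$.

Let $\phi(z)=|z|\chi_{\sqrt\tau}(z)$. It is supported in $B(0,2\ell)$, satisfies $|\phi|\le2\sqrt\tau$ and $|\nabla\phi|\le C_0$, and
$$\frac{\mathbf 1\{|z|\le2\ell\}}{|z|}\le\Delta\phi(z)+\frac{C_0}{\sqrt\tau}\mathbf 1\{|z|\le2\ell\}.$$
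The last term contributes at most $C\ell^2\sqrt\tau$ to $\int U^i$.

The process $X^{ij}$ never hits $0$, so Itô's formula applies to $\frac1n\sum_j\phi(X^{ij})$. It expresses $\frac1n\sum_j\int\Delta\phi(X^{ij})\,dt$ as a sum of three terms:

- Boundary terms, of size at most $C\ell^2\sqrt\tau$.
- A martingale with quadratic variation at most $C\ell^4\tau$. It is at most $CL\ell^2\sqrt\tau$ with overwhelming probability.
- Drift terms, of size at most $CL^2\ell^2\sqrt\tau$, by the count of neighbors above.

Thus $\int U^i\le CL^2\ell^2\sqrt\tau$ for all $i$. This is less than $\sqrt\tau$, so the additional stopping does not occur. $\square$

Over longer times we use that the kernels are odd.

**Lemma 7.4.** Let $I=[t_0,t_0+\tau]\subseteq[0,1]$. With overwhelming probability,
$$\max_i\ \sup_{t\in I}\Big|\int_{t_0}^tr^i_{\rm mid}(X_s)\,ds\Big|\le\frac{CL^6\sqrt\tau}n .$$

*Proof.* For $\tau\le\ell^2$ this follows from Lemma 7.3, so assume $\tau>\ell^2$.

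Let $u^{ij}=\frac1{2\pi}\log|\cdot|*H^{ij}$. It is $C^2$ and satisfies $\Delta u^{ij}=H^{ij}$. The kernel $H^{ij}$ has integral zero, is supported in $\{\eta\le|z|\le2\ell\}$, and is bounded by $\Gamma/|z|$. Hence
$$|u^{ij}(z)|\le C\ell^2\langle z\rangle^{-1},\qquad\|\nabla u^{ij}(z)\|\le CL\ell^2\langle z\rangle^{-2}.$$
Indeed, for $|z|\ge4\ell$ we subtract from the logarithm, or from its gradient, its value at $z$. For $|z|\le4\ell$ we subtract $\log\ell$ to bound $u^{ij}$, and for the gradient we use $\int_{\eta\le|y|\le2\ell}|z-y|^{-1}|y|^{-1}dy\le C_0L$.

Localize by setting $v^{ij}=\chi_{2\sqrt\tau}\,u^{ij}$. This function obeys the same two bounds and is supported in $B(0,4\sqrt\tau)$. Moreover $|\Delta v^{ij}-H^{ij}|\le CL\ell^2\tau^{-3/2}$. By Lemma 6.1(1), up to time $\zeta$,
$$\frac1n\sum_j|v^{ij}|\le C\ell^2\sqrt\tau,\qquad\frac1n\sum_j\|\nabla v^{ij}\|\le CL^2\ell^2,\qquad\frac1n\sum_j|\Delta v^{ij}-H^{ij}|\le\frac{CL\ell^2}{\sqrt\tau},$$
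where the functions are evaluated at $X^{ij}_t$.

Apply Itô's formula to $\frac1n\sum_jv^{ij}(X^{ij})$. The boundary terms and the replacement of $\Delta v^{ij}$ by $H^{ij}$ contribute at most $CL\ell^2\sqrt\tau$. The martingale stays below $CL^3\ell^2\sqrt\tau$ with overwhelming probability.

For the drift terms, divide $I$ into at most $2\tau/\ell^2$ pieces of length at most $\ell^2$, and apply Lemma 7.3 to each. On a piece, the drift of every particle has absolute integral at most $2\ell^2$. Also, $\langle X^{ij}\rangle$ stays above its value at the start of the piece divided by $7L$. By Lemma 6.1(1) at the start of the piece, the piece contributes at most $CL^4\ell^2\cdot\ell^2$. The drift terms therefore total at most $CL^4\ell^2\tau$.

Since $\ell^2=L^2/n$, the lemma follows. $\square$

*Proof of Theorem 7.1.* Put $R_t=\int_0^{t\wedge\zeta}r(X_s)\,ds$, and drive $X$ and $\bar X$ by the same Brownian motion.

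*Part 2.* By Lemmas 7.2 and 7.4 and Markov's inequality, $\sup_t|R_t|_\infty\le CL^6/n$ with probability at least $1-Cn^{-2}$. Intersect this event with that of Lemma 6.2. Up to time $\zeta$ both processes lie in $\mathcal G$, so Gronwall's lemma gives
$$|X_t-\bar X_t|_\infty\le Ce^\kappa L^6/n\le n^{-3/4}.$$
By Lemma 6.1(3), $Q(X_t)\le Q(\bar X_t)+D/8<3D$ for $t\le\zeta$. Hence $\zeta=1$ on this event, and part 2 follows.

*Part 1.* By Kirszbraun's theorem, $b|_{\mathcal G}$ extends to a map $\tilde b$ on $\mathbb R^{2n}$ that is $\kappa$-Lipschitz for the Euclidean norm. Starting from $x$, let
$$dY=\tilde b(Y)\,dt+dW,\qquad dX'=\tilde b(X')\,dt+dR+dW .$$
On the event just constructed, $Y=\bar X$ and $X'=X$. It therefore suffices to compare $X'_1$ with $Y_1$, at an additional cost of $2/n$.

Let $P_t$ be the semigroup of $Y$ and let $|f|\le1$. Put $u_k=1-2^{-k}$ and
$$E_k=\mathbb E\,(P_{2^{-k}}f)(X'_{u_k}),\qquad O_k=\sup_{t\in[u_k,u_{k+1}]}|R_t-R_{u_k}| .$$
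Then $E_0=\mathbb Ef(Y_1)$. Since $r$ is bounded for fixed $a$, Girsanov's theorem gives $E_k\to\mathbb Ef(X'_1)$.

Restart the equation for $Y$ from $X'_{u_k}$ at time $u_k$, with the same noise. At time $u_{k+1}$ the solution is within $e^\kappa O_k$ of $X'_{u_{k+1}}$. Lemma 6.4 then gives
$$|E_{k+1}-E_k|\le\big(2^{(k+1)/2}+\kappa\big)\,e^\kappa\,\mathbb EO_k .$$
Summing over $k$,

$$|\mathbb Ef(X'_1)-\mathbb Ef(Y_1)|\le CL\,n^{\varepsilon/4}\sum_{k\ge0}2^{k/2}\,\mathbb EO_k. \tag{7.1}$$

We bound the sum in three parts.

- By Lemma 7.2, $r_{\rm core}$ contributes at most $Cn^{-3}$.
- The bound $|r^i_{\rm mid}|\le\Gamma n^8$ shows that $r_{\rm mid}$ contributes at most $C/n$ over all $k$ with $2^{-k}<n^{-20}$.
- For each of the remaining $O(L)$ values of $k$, Lemma 7.4 bounds the contribution of $r_{\rm mid}$ by $CL^6n^{-1/2}$. Here we use $|\cdot|\le\sqrt n\,|\cdot|_\infty$, and the deterministic bound on the exceptional event.

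The right side of (7.1) is thus at most $CL^8n^{-1/2+\varepsilon/4}$. This proves part 1 for $n\ge n_0(\Gamma,\varepsilon)$. $\square$
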